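# Noise-Free Wavelet Estimation for Nonparametric Regression with Arbitrary I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is noise-free if, for every signal, with high probability none of its wavelet detail coefficients exceeds the true one in absolute value. We construct a soft threshold estimator that is noise-free under every i.i.d. noise distribution. It does not use the distribution, and the guarantee needs no moment or symmetry condition.

We then find the exact order of the minimax risk among all noise-free estimators, over Besov bodies with $p\ge1$ and smoothness $s>1/p$, in the worst case over centered noise with a bounded moment of order $a\ge2$. The order is
$$(\log n/n)^{2s/(2s+1)}+(M/n)^{2s/(s+1)}.$$
For estimators whose guarantee comes from optimal recovery, $M=n^{1/a}$, the size of the largest error. For general estimators, $M=n^{1/(2a)}$ when the noise distribution is unknown and $M=n^{1/(3a)}$ when it is known. Over Hölder bodies we also find the rate for unknown noise with $1<a<2$, and the same distribution-free estimator attains it.

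## 1. Introduction

Consider the observations
$$y_i=f_i+\epsilon_i,\qquad i=1,\dots,n,\quad n=2^J, \tag{1}$$
where $f\in\mathbb R^n$ is unknown and the errors are i.i.d. with distribution $F$.

We use an orthonormal basis consisting of the constant vector and wavelets $\psi_{jk}$, $0\le j<J$, $0\le k<2^j$. Put $m_j=n2^{-j}$. For an integer $S$ not depending on $n$, we assume:

- $\psi_{jk}$ is the cyclic shift of $\psi_{j0}$ by $km_j$;
- $\psi_{j0}$ vanishes outside a cyclic interval of length $Sm_j$;
- $\|\psi_{j0}\|_\infty^2\le S/m_j$.

This covers the Haar basis and the periodized transforms of compactly supported filters with bounded cascade iterates. We estimate the details $\theta_{jk}=\langle\psi_{jk},f\rangle$. The average of $f$ is left aside, since it is not identifiable for arbitrary $F$.

An estimator is **noise-free for $F$**, at level $\alpha$, if
$$P_{f,F}\{|\hat\theta_{jk}|\le|\theta_{jk}|\text{ for all }j,k\}\ge1-\alpha\qquad\text{for every }f\in\mathbb R^n. \tag{2}$$
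On this event the estimate contains no spurious wavelet, and it is at least as smooth as $f$ in every Besov and Triebel sequence seminorm. We call the estimator **uniformly noise-free** if there is one set of noise vectors, of probability at least $1-\alpha$, on which these inequalities hold for all $f$. This is the guarantee that optimal recovery provides. Taking $f=0$ shows that every noise-free soft threshold rule with nonrandom thresholds is of this kind.

For Gaussian noise, Donoho (1995) showed that soft thresholding at $\sigma\sqrt{2\log n}$ is noise-free. Its risk is within a logarithm of the ideal risk of Donoho and Johnstone (1994). Wu (1999) took up this program for Weibull-type tails. His thresholds are $\|\psi_{jk}\|_\infty$ times the size of the largest error, to which a Gaussian term has to be added on coarse levels. He suggested an extension to heavier tails and left the comparison with the minimax risk open.

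Later work has mostly concerned risk alone. Averkamp and Houdré (2003, 2005) and Neumann and Leucht (2025) studied thresholding under tail and moment conditions; see also Neumann and von Sachs (1995). Donoho and Yu (2000) and Brown, Cai and Zhou (2008) handled heavy tails by local medians. Medians do not give (2), because one spike in the signal can cancel a coefficient and go unnoticed by them.

We ask how well any estimator can do under (2), and what it must know about $F$.

**The estimator.** A *contrast* is a unit vector $\psi$ with $\sum_i\psi_i=0$. Fix $N$ contrasts, for example the wavelets. Write $x_{(r)}$ for the $r$th largest absolute entry of a vector $x$, and set
$$L=\log\frac{8J\max(N,n)}{\alpha},\qquad r_0=\lfloor n^{3/4}/8\rfloor,\qquad r_1=\lfloor\sqrt{\alpha n}/8\rfloor .$$
For $T$ in the grid $\mathcal T=\{2^lJ:0\le l<J\}$ let
$$\hat v(T)=\frac1n\sum_{i=1}^{n/2}\min\{(y_{2i}-y_{2i-1})^2,8T^2\},\qquad W_\psi(T)=\sum_i|\psi_iy_i|\,1\{|y_i|>T/4\},$$
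$$\lambda_\psi(T)=\sqrt{2L\hat v(T)}+22LT\|\psi\|_\infty+4W_\psi(T)+\frac{4L}{\log n}\|\psi\|_\infty H. \tag{3}$$
The threshold is
$$\lambda_\psi=\min\{\lambda_\psi(T):T\in\mathcal T,\ T\ge8y_{(r_0)}\},\qquad\min\emptyset=\infty .$$

There are two choices of $H$. The first, $H_2=2y_{(r_1)}$, uses only the data. The second, $H_3$, also uses $F$ and is defined in Section 2.2. For $d=2,3$, let $\hat\theta^{(d)}$ be the result of soft thresholding each $\langle\psi_{jk},y\rangle$ at $\lambda_{\psi_{jk}}$, with $H=H_d$.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $16n^{-1/3}\le\alpha<1$. For every distribution $F$, every $f\in\mathbb R^n$, every finite family of contrasts, and either choice of $H$,*
$$P_{f,F}\{|\langle\psi,y\rangle-\langle\psi,f\rangle|\le\lambda_\psi\text{ for all }\psi\}\ge1-\alpha .$$
*In particular, the single estimator $\hat\theta^{(2)}$ is noise-free for all $F$, and $\hat\theta^{(3)}$ is noise-free for the $F$ used to build it.*

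For the risk, let $\mathcal P_a$ be the set of distributions with $E\epsilon=0$ and $E|\epsilon|^a\le1$, and put
$$M_d=n^{1/(da)},\qquad d=1,2,3 .$$
In all risk statements $\alpha\in(0,1/2]$ is fixed and $n$ is large. Constants may depend on $a$, $\alpha$, $S$ and the parameters of the signal class, but not on $n$, $f$ or $F$.

**Theorem 2.** *Let $a\ge2$, $F\in\mathcal P_a$, $\|f\|_\infty\le B$ and $d\in\{2,3\}$. Then*
$$E\|\hat\theta^{(d)}-\theta\|^2\le C\Big\{\log n+\sum_{j,k}\min\big(\theta_{jk}^2,\ \log n+M_d^2/m_j\big)\Big\}. \tag{4}$$
*Suppose also that $F$ is fixed, with variance $\sigma^2$, and that $n^{-1}\sum_i(f_{2i}-f_{2i-1})^2\to0$. Then, along any sequence of indices with $M_d^2/m_j=o(\log n)$,*
$$\lambda_{\psi_{jk}}\le(\sigma+o_P(1))\sqrt{2\log n}.$$

Thus the Gaussian universal threshold is recovered, with its constant, on all sufficiently coarse levels. The next theorem shows that the extra term in (4) cannot be avoided.

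Let $\mathcal B^s_{p,q}$ consist of the signals whose average lies in $[-1,1]$ and for which
$$\big\|\big(2^{j(s+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_j\big\|_q\le\sqrt n .$$
With $r(\hat\theta,F)=\sup_{f\in\mathcal B^s_{p,q}}n^{-1}E\|\hat\theta-\theta\|^2$, define
$$\begin{aligned}
R_1&=\sup_{F\in\mathcal P_a}\ \inf\{r(\hat\theta,F):\hat\theta\text{ uniformly noise-free for }F\},\\
R_2&=\inf\Big\{\sup_{F\in\mathcal P_a}r(\hat\theta,F):\hat\theta\text{ noise-free for all }F\in\mathcal P_a\Big\},\\
R_3&=\sup_{F\in\mathcal P_a}\ \inf\{r(\hat\theta,F):\hat\theta\text{ noise-free for }F\}.
\end{aligned}$$
The infima range over all measurable estimators with the stated property.

**Theorem 3.** *Let $a\ge2$, $1\le p,q\le\infty$ and $s>1/p$. For $d=1,2,3$,*
$$R_d\asymp\Big(\frac{\log n}{n}\Big)^{2s/(2s+1)}+\Big(\frac{M_d}{n}\Big)^{2s/(s+1)}. \tag{5}$$
*For $d=2,3$ the rate is attained by $\hat\theta^{(d)}$, which does not use $a,s,p,q$.*

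The first term is the rate of universal thresholding in Gaussian noise. For $a\ge2$ it is attainable exactly in the following cases.

| Requirement | Moments needed | With only a variance |
|---|---|---|
| Uniformly noise-free | $a\ge2+1/s$ | never |
| Noise-free, $F$ unknown | $a\ge(2+1/s)/2$ | $s\ge1/2$ |
| Noise-free, $F$ known | $a\ge(2+1/s)/3$ | $s\ge1/4$ |

The distribution-free estimator stays optimal on Hölder bodies when the variance may be infinite.

**Theorem 4.** *Let $p=q=\infty$, $s>0$, $1<a<2$ and $\gamma=1-1/a$. Then*
$$R_2\asymp\Big(\frac{\log n}{n}\Big)^{2s\gamma/(s+\gamma)}+\Big(\frac{M_2}{n}\Big)^{2s/(s+1)}+n^{1-a}, \tag{6}$$
*and $\hat\theta^{(2)}$ attains this rate. For $a=1$, $R_2$ is bounded away from zero.*

The exponents have a simple explanation. A large error that shows in the data can be met by raising the nearby thresholds. The dangerous errors are those cancelled by a spike in the signal. If errors of some size have probability $\eta$, the signal needs about $1/\eta$ such spikes for one cancellation to be likely. When $F$ is unknown, these spikes can pass for outliers as long as $1/\eta\lesssim n\eta$. When $F$ is known, they must fit within the fluctuation of the outlier count, so $1/\eta\lesssim\sqrt{n\eta}$. The critical probabilities are therefore $n^{-1/2}$ and $n^{-1/3}$, in place of the $n^{-1}$ of extreme value theory.

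Section 2 bounds the cancelled errors, and Section 3 collects deterministic risk bounds. Section 4 proves Theorems 1–3. Section 5 discusses related questions, and the appendix proves Theorem 4.

## 2. Extreme values hidden by the signal

Moving a constant from the noise to the signal changes neither the data nor any contrast. In Lemmas 1–3 and in the proof of Theorem 1 we therefore take $F$ to have median zero. We assume $n\ge n_0$ and $\alpha\ge16n^{-1/3}$.

Call $\epsilon_i$ **hidden** if $|\epsilon_i|>2|y_i|$. A hidden error satisfies
$$|\epsilon_i|<2|f_i|. \tag{7}$$
A statistic $H$ is a **ceiling** for $F$ if for each $f$ there is a nonrandom $H_0<\infty$ such that, with probability at least $1-\alpha/2$,
$$H_0\le H\quad\text{and}\quad|\epsilon_i|\le H_0\text{ for every hidden error}.$$

### 2.1. Unknown distribution

Let $Q(u)=\inf\{t\ge0:P(|\epsilon|>t)\le u\}$, so that
$$P(|\epsilon|>Q(u))\le u\le P(|\epsilon|\ge Q(u)).$$
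We use two Chernoff bounds for a sum $X$ of independent indicators. If $EX\ge2r$, then $P(X<r)\le e^{-r/4}$. If $EX\le r/2$, then $P(X\ge r)\le e^{-r/6}$.

**Lemma 1.** *For $1\le r\le n/8$, with probability at least $1-e^{-r/4}$,*
$$y_{(r)}\ge\max\{f_{(4r)},\ Q(4r/n)/2\}.$$

*Proof.* Let $t$ be the right side. If $t=f_{(4r)}$, there are $4r$ indices with $|f_i|\ge t$. Each has $|y_i|\ge t$ with probability at least $1/2$, since the median is zero. Otherwise $2t=Q(4r/n)$ and at least $n/2$ indices have $|f_i|<t$. Each of these has $|y_i|\ge t$ with probability at least $4r/n$. In both cases the expected number of indices with $|y_i|\ge t$ is at least $2r$. ∎

**Lemma 2.** *$H_2$ is a ceiling for every $F$.*

*Proof.* Take $H_0=\max\{2f_{(4r_1)},Q(4r_1/n)\}$. Lemma 1 gives $P(H_2<H_0)\le e^{-r_1/4}\le\alpha/4$. By (7), a hidden error larger than $H_0$ requires $|f_i|>f_{(4r_1)}$, which holds for fewer than $4r_1$ indices. At each of them $P(|\epsilon_i|>H_0)\le4r_1/n$. The total probability is at most $16r_1^2/n\le\alpha/4$. ∎

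### 2.2. Known distribution

When $F$ is known, we count the spikes of the signal after correcting for the outliers of the noise. For $l\ge0$ put
$$\eta_l=2^{-l}\alpha n^{-1/3}/16,\qquad h_l=\max\{Q(\eta_l),J\}.$$
Write the median-centered distribution as $F=\mu_l+\nu_l$, where $\mu_l$ is its restriction to $[-h_l,h_l]$. Define the signed measure
$$\kappa_l=\mu_l*\mu_l-\mu_l*\nu_l+\nu_l*\nu_l,$$
and let
$$g_l(x)=\kappa_l\{z:|x+z|>4h_l\},\qquad G_l=\sum_ig_l(y_i).$$
Since $\nu_l$ has mass at most $\eta_l$, we have $-\eta_l\le g_l\le1$. Let $\hat l$ be one more than the largest $l$ with $G_l>2^ln^{1/3}$, or zero if there is none. Set
$$H_3=14h_{\hat l}.$$

**Lemma 3.** *$H_3$ is a ceiling for $F$.*

*Proof.* The identity $F*\kappa_l=\mu_l^{*3}+\nu_l^{*3}$ shows that $Eg_l(y_i)\ge0$ for every value of $f_i$. As $\mu_l^{*3}$ is supported on $[-3h_l,3h_l]$, it also gives
$$Eg_l(y_i)\ge(1-\eta_l)^3\ge\tfrac12\ \text{ if }|f_i|>7h_l,\qquad Eg_l(y_i)\le\eta_l^3\ \text{ if }|f_i|\le h_l. \tag{8}$$
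From $g_l^2\le|g_l|\le g_l+2\eta_l$ we obtain
$$\operatorname{Var}G_l\le EG_l+2n\eta_l. \tag{9}$$

Let $K_l=\#\{i:|f_i|>7h_l\}$. Let $l_0$ be the least $l$ with $K_l\eta_l\le\alpha/4$, and take $H_0=14h_{l_0}$. By (7), a hidden error larger than $H_0$ occurs with probability at most $K_{l_0}\eta_{l_0}\le\alpha/4$.

If $l_0=0$, then $H_3\ge H_0$ always. Otherwise let $l=l_0-1$. By (8), $EG_l\ge K_l/2>2\cdot2^ln^{1/3}$. Chebyshev's inequality and (9) give
$$P(H_3<H_0)\le P(G_l\le2^ln^{1/3})\le\frac4{EG_l}+\frac{8n\eta_l}{(EG_l)^2}\le2n^{-1/3}+\frac\alpha8\le\frac\alpha4 .\qquad∎$$

**Lemma 4.** *Let $F\in\mathcal P_a$ with $a>1$, and let $\|f\|_\infty\le B$. Then*
$$P\{y_{(r)}>C(n/r)^{1/a}\}\le e^{-r/6}.$$
*If $a\ge2$, then also $EH_d^2\le CM_d^2$ for $d=2,3$.*

*Proof.* The first claim follows from $E|y_i|^a\le C$, Markov's inequality and the Chernoff bound. The inequality $r\,y_{(r)}^a\le\sum_i|y_i|^a$ gives $EH_2^2\le C(n/r_1)^{2/a}\le CM_2^2$.

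For $H_3$, a median of $F$ lies in $[-1,1]$. After recentering we have $|f_i|\le B+1\le h_l$ and $h_l^2\le C2^lM_3^2$. By (8) and (9), $EG_l^2\le2+2n\eta_l\le n^{2/3}$. Hence $P(\hat l=l+1)\le4^{-l}$, and summing over $l$ proves the claim. ∎

## 3. Risk bounds from optimal recovery

Write $\delta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$. The case $|z|\le\lambda$ of the next lemma is due to Donoho [8]; it is also Lemma 4 of [16].

**Lemma 5.** *If $|z|\le\lambda$, then $|\delta_\lambda(\theta+z)|\le|\theta|$. For all $z$,*
$$|\delta_\lambda(\theta+z)-\theta|\le\min(|\theta|,2\lambda)+(|z|-\lambda)_+ .$$

*Proof.* The value $\delta_\lambda(x)$ is the point of $[x-\lambda,x+\lambda]$ nearest to zero. If $|z|\le\lambda$, this interval contains $\theta$, and both claims follow. In general, clip $z$ to $[-\lambda,\lambda]$ and use that $\delta_\lambda$ is 1-Lipschitz. ∎

Put $u_j=\sqrt n\,2^{-j(s+1/2)}$. Any combination of wavelets from one level $j$, with coefficients bounded by $u_j$, belongs to $\mathcal B^s_{p,q}$.

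**Lemma 6.** *Let $p\ge1$, $s>1/p$ and $f\in\mathcal B^s_{p,q}$. Then $\|f\|_\infty\le C$ and*
$$\frac1n\sum_{j,k}\min(\theta_{jk}^2,\log n)\le C\Big(\frac{\log n}n\Big)^{2s/(2s+1)}.$$
*If $1\le M\le n$ and the real number $j^*$ satisfies $2^{j^*}=(n/M)^{1/(s+1)}$, then*
$$\frac1n\sum_{j,k}(1+|j-j^*|)^2\min(\theta_{jk}^2,M^2/m_j)\le C(M/n)^{2s/(s+1)}.$$

*Proof.* Level $j$ contributes at most $C2^{-j(s-1/p)}$ to $\|f\|_\infty$.

With $\bar p=\min(p,2)$ we have $\sum_k|\theta_{jk}|^{\bar p}\le2^ju_j^{\bar p}$. Hence, for any $\tau_j$,
$$\sum_k\min(\theta_{jk}^2,\tau_j^2)\le\min\big(2^j\tau_j^2,\ 2^ju_j^{\bar p}\tau_j^{2-\bar p}\big).$$
Take $\tau_j=\sqrt{\log n}$ or $\tau_j=M/\sqrt{m_j}$. The first entry increases geometrically in $j$. The second decreases geometrically, because $\bar p(s+1)>2$. They meet where $u_j=\tau_j$, with common value $n2^{-2js}$. Both bounds follow, since geometric decay absorbs the weight $(1+|j-j^*|)^2$. ∎

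## 4. Risk bounds in statistical estimation

### 4.1. The noise-free property

Let $[x]_T$ denote $x$ clipped to $[-T,T]$, and put
$$Z_\psi=\langle\psi,\epsilon\rangle,\qquad Z_\psi(T)=\sum_i\psi_i[\epsilon_i]_T,\qquad v(T)=\operatorname{Var}[\epsilon]_T .$$
We write $b=\|\psi\|_\infty$, and note that $b\ge n^{-1/2}$.

**Lemma 7.** *For every $F$, $f$, contrast $\psi$, and $T,x>0$,*
$$P\big\{|Z_\psi(T)|>\sqrt{2xv(T)}+\tfrac23xTb\big\}\le2e^{-x}, \tag{10}$$
$$P\big\{\sqrt{2Lv(T)}>\sqrt{2L\hat v(T)}+16LT/\sqrt n\big\}\le e^{-8L}. \tag{11}$$

*Proof.* Since $\sum_i\psi_i=0$, the variable $Z_\psi(T)$ is a sum of independent centered terms bounded by $2Tb$, with total variance $v(T)$. Thus (10) is Bernstein's inequality [5].

For (11), let $\xi=\epsilon_2-\epsilon_1$ and $\phi(t)=\min(t^2,8T^2)$. For each real $g$,
$$\phi(g+\xi)+\phi(g-\xi)\ge2\min(\xi^2,4T^2).$$
As $\xi$ is symmetric, $E\phi(g+\xi)\ge E\min(\xi^2,4T^2)\ge2v(T)$. Therefore $\mu:=E\hat v(T)\ge v(T)$.

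The summands $U_i$ of $\hat v(T)$ are independent and nonnegative, and $\sum_iEU_i^2\le8T^2\mu/n$. The bound $Ee^{-tU}\le\exp(-tEU+t^2EU^2/2)$ shows that
$$\mu\le\hat v(T)+4T\sqrt{x\mu/n}$$
with probability at least $1-e^{-x}$. This implies $\sqrt\mu\le\sqrt{\hat v(T)}+4T\sqrt{x/n}$. Take $x=8L$. ∎

**Proof of Theorem 1.** Let $H_0$ be the number attached to the ceiling $H$. Call $T\in\mathcal T$ *safe* if $P(|\epsilon|>T/4)\le n^{-1/4}/2$. This is a nonrandom property. By Lemma 1, every $T\ge8y_{(r_0)}$ is safe, except with probability $e^{-r_0/4}\le\alpha/16$.

Fix $\psi$ and a safe $T$. Define
$$D=\{i:|f_i|>T/2\},\qquad w_i=|\psi_i|\min(2|f_i|,H_0),\qquad B_i=1\{|\epsilon_i|>T/4\}.$$
Let $\eta=EB_i$. For $0\le x\le\frac14\log n$ we have $\eta e^x\le1-\eta$, and so
$$Ee^{x(2B_i-1)}=\eta e^x+(1-\eta)e^{-x}\le1 .$$
Since $w_i\le bH_0$, the exponential Markov inequality gives, with probability at least $1-e^{-L}$,
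$$\sum_{i\in D}w_iB_i\le\sum_{i\in D}w_i(1-B_i)+\frac{4L}{\log n}\,bH_0. \tag{12}$$

Suppose (12) and the ceiling event hold. Consider three disjoint sets of indices.

- If $|\epsilon_i|>T$ and $\epsilon_i$ is not hidden, then $|y_i|>T/2$ and $|\psi_i\epsilon_i|\le2|\psi_iy_i|$.
- If $|\epsilon_i|>T$ and $\epsilon_i$ is hidden, then $i\in D$, $B_i=1$ and $|\psi_i\epsilon_i|\le w_i$.
- If $i\in D$ and $B_i=0$, then $|y_i|>|f_i|/2>T/4$, so $w_i\le4|\psi_iy_i|$.

Inequality (12) bounds the contribution of the second set by that of the third. Hence
$$|Z_\psi-Z_\psi(T)|\le\sum_i|\psi_i\epsilon_i|1\{|\epsilon_i|>T\}\le4W_\psi(T)+\frac{4L}{\log n}\,bH .$$
Outside the events in (10), with $x=L$, and (11), it follows that $|Z_\psi|\le\lambda_\psi(T)$.

Over all $\psi$ and $T$, the exceptional events have total probability at most
$$\frac\alpha2+\frac\alpha{16}+3NJe^{-L}+Je^{-8L}\le\alpha .$$
The noise-free property now follows from Lemma 5. ∎

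### 4.2. Comparison with the ideal risk

**Proof of Theorem 2.** Here the noise has mean zero. By Lemma 5,
$$\|\hat\theta^{(d)}-\theta\|^2\le8\sum_\psi\min(\theta_\psi^2,\lambda_\psi^2)+2\sum_\psi(|Z_\psi|-\lambda_\psi)_+^2 .$$

*The second sum.* Every $T\in\mathcal T$ is at least $2B$, so no error larger than $T$ is hidden. Thus $|Z_\psi-Z_\psi(T)|\le2W_\psi(T)$, and
$$(|Z_\psi|-\lambda_\psi)_+\le X_\psi:=\max_{T\in\mathcal T}\big(|Z_\psi(T)|-\sqrt{2L\hat v(T)}-22LTb\big)_+ .$$
Exclude the events in (10), with $x=8L$, and (11), for all $\psi$ and $T$. Their union has probability at most $n^{-7}$. Since $X_\psi\le n^{3/2}J$ always, it contributes $o(1)$ to $\sum_\psi EX_\psi^2$. On its complement,
$$X_\psi\le\max_T\big(4\sqrt{Lv(T)}-\tfrac23LTb\big)_+ . \tag{13}$$
There, moreover, $X_\psi=0$ unless the event in (10) with $x=L$ occurs for some $T$. This has probability at most $1/n$. As $v(T)\le1$, we get
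$$E\sum_\psi(|Z_\psi|-\lambda_\psi)_+^2\le C\log n. \tag{14}$$

*The first sum.* By Lemma 4, $y_{(r_0)}\le t:=Cn^{1/(4a)}$ except with probability $e^{-r_0/6}$. The exception is negligible because $\|\theta\|^2\le nB^2$.

For $0<\delta\le1$, let $T$ be the least grid point that is at least $\max\{8t,\delta/(b\sqrt L)\}$. Off the exception, $\lambda_\psi\le\lambda_\psi(T)$. We have
$$LTb\le16Ltb+2\delta\sqrt L,\qquad Lt=o(M_3),\qquad E\hat v(T)\le C .$$
Also $\operatorname{Var}W_\psi(T)\le C$. Since $\|\psi\|_1b\le S$,
$$EW_\psi(T)\le\frac{4S\sqrt L}{\delta}\max_iE\,y_i^21\{|y_i|>T/4\}. \tag{15}$$
Take $\delta=1$. These bounds and Lemma 4 give $E\lambda_\psi(T)^2\le C(\log n+M_d^2/m_j)$ on level $j$. Jensen's inequality and (14) prove (4).

*The limiting threshold.* Under the additional hypotheses,
$$\hat v(T)\le n^{-1}\sum_i(y_{2i}-y_{2i-1})^2\to\sigma^2$$
in probability. Both $Ltb$ and $bH_d$ are $o_P(\sqrt L)$. For fixed $\delta$, (15) is $o(\sqrt L)$ because $F$ is fixed and $T\to\infty$. Finally $L\sim\log n$, and $\delta$ is arbitrary. ∎

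### 4.3. Minimax risk

**Proof of Theorem 3: upper bounds.** For $d=2,3$, combine Theorem 2 with Lemma 6.

For $d=1$ we use the Fuk–Nagaev inequality [12]. For independent centered $X_i$ and $a\ge2$, it states that
$$P\Big\{\Big|\sum X_i\Big|>x\Big\}\le C_ax^{-a}\sum E|X_i|^a+2\exp\Big(-c_ax^2\Big/\sum EX_i^2\Big).$$
Take $j^*$ from Lemma 6 with $M=M_1$, and put
$$\lambda_j'=K\big\{\sqrt{\log n}+(1+|j-j^*|)M_1/\sqrt{m_j}\big\}.$$
Since $\sum_i|\psi_{jk}(i)|^a\le(S/m_j)^{a/2-1}$, the probability that $|Z_{\psi_{jk}}|>\lambda'_j$ for some $j,k$ is at most
$$CK^{-a}\sum_j(1+|j-j^*|)^{-a}+2n^{1-c_aK^2}.$$
For large $K$ this is at most $\alpha$. Soft thresholding at $\max(\lambda_j',\lambda_{\psi_{jk}})$, with $H=H_2$, is then uniformly noise-free by Lemma 5. Raising the thresholds preserves (14), and it adds at most $\sum\min(\theta_{jk}^2,\lambda_j'^2)$ to the first sum in Section 4.2. Lemma 6 gives the required risk. ∎

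The lower bounds rest on the following lemma.

**Lemma 8.** *Let $\hat\theta$ be noise-free for $F$ with $\alpha\le1/2$, and let $f$ be random and independent of the noise. Suppose the coefficients $\theta_\psi$, $\psi\in\mathcal I$, are independent given $y$. Suppose also that $P(|\theta_\psi|\le u\mid y)\ge\rho$ for all $\psi$ in a set $\mathcal G(y)\subset\mathcal I$. Then, with probability at least $1/3$, fewer than $2/\rho$ members of $\mathcal G(y)$ have $|\hat\theta_\psi|>u$.*

*Proof.* If at least $2/\rho$ members have $|\hat\theta_\psi|>u$, the event in (2) has conditional probability at most $(1-\rho)^{2/\rho}\le e^{-2}$. Its unconditional probability is at least $1/2$, and $1/2-e^{-2}>1/3$. ∎

**Proof of Theorem 3: lower bounds.**

*The Gaussian term.* Fix $F=N(0,\sigma^2)\in\mathcal P_a$. Let $N=2^j$ be the largest power of two not exceeding $(n/\log n)^{1/(2s+1)}$. Let the coefficients of level $j$ be independent and uniform on $\{0,h\}$, where $h=c\sqrt{\log n}$, and let all other coefficients vanish. For $c\le1$ these signals lie in $\mathcal B^s_{p,q}$.

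Let $\mathcal G=\{k:\langle\psi_{jk},y\rangle\le2h\}$. For $k\in\mathcal G$ the posterior odds of $h$ against $0$ are at most $e^{3h^2/(2\sigma^2)}$, which is at most $\sqrt N$ if $c$ is small. So Lemma 8 applies with $u=0$ and $\rho=1/(2\sqrt N)$.

With probability tending to one, at least $N/3$ indices of $\mathcal G$ have $\theta_{jk}=h$. The loss is therefore at least $(N/3-4\sqrt N)h^2$ with probability at least $1/4$. This gives the first term of (5) for every $d$.

*A family of noise distributions.* Let $\Pi_\eta$ be the distribution of $M(V-V')$, where $V,V'$ are independent Poisson variables with mean $\eta\le1$. Then
$$\Pi_\eta*\Pi_{\eta'}=\Pi_{\eta+\eta'},\qquad\Pi_\eta\{0\}\ge e^{-2\eta},\qquad\Pi_\eta\{M\}=\Pi_\eta\{-M\}\ge\eta e^{-2\eta}.$$
Its $a$th absolute moment is at most $C\eta M^a$. We take $M=c\eta^{-1/a}$, with $c$ so small that $\Pi_\eta$ and $\Pi_{2\eta}$, with this common $M$, lie in $\mathcal P_a$.

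On a level $j$, write $m=m_j$. Choose a set $\mathcal I$ of $N=\lfloor2^j/S\rfloor$ wavelets whose supporting intervals are disjoint. Put
$$\omega=(2Sm)^{-1/2},\qquad\bar\omega=(S/m)^{1/2}.$$
Call $i$ a *good site* of $\psi$ if $|\psi_i|\ge\omega$. The other sites carry at most half of $\|\psi\|_2^2$, so there are at least $m/(2S)$ good sites.

We will take $\eta\asymp n^{-1/d}$, so that $M\asymp M_d$. Let $j$ be the largest level with $M\bar\omega\le u_j$. Then $2^j\asymp(n/M)^{1/(s+1)}$. Set
$$\theta^0=M\bar\omega,\qquad u=\theta^0-M\omega,\qquad f^0=\theta^0\sum_{\psi\in\mathcal I}\psi\in\mathcal B^s_{p,q}.$$
If $|\hat\theta_\psi|\le u$ for a quarter of the $\psi\in\mathcal I$, the normalized loss at $f^0$ is at least
$$\frac{NM^2\omega^2}{4n}\asymp(M/n)^{2s/(s+1)}. \tag{16}$$
We may assume $da<2+1/s$, since otherwise the first term of (5) dominates. Then $m=o(M^2)$. As $a\ge2$, this gives
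$$m\eta\to0. \tag{17}$$

*The cases $d=2,3$.* Put $A=64S^2$ and suppose that $\eta'\le\eta$ and $n\eta\eta'=A$. Let the noise have distribution $\Pi_\eta$. Take the random signal $f=f^0+\zeta$, with $\zeta_i$ i.i.d. from $\Pi_{\eta'}$. This signal need not lie in the Besov body, but (2) applies to it. Given $y$ the $\zeta_i$ are independent, and hence so are the coefficients indexed by $\mathcal I$.

Let $\mathcal G$ consist of the $\psi\in\mathcal I$ on whose supporting interval $y=f^0$. By (17), $|\mathcal G|\ge N/2$ with probability tending to one.

For $\psi\in\mathcal G$, suppose that $\zeta$ vanishes on the interval except at one good site $i$, where it equals $-M\operatorname{sgn}\psi_i$. Then $0\le\theta_\psi\le u$. Given $y$, this event has probability at least
$$\frac m{2S}\,\eta\eta'e^{-4Sm\eta}\ge\rho:=\frac{m\eta\eta'}{4S}.$$
Our choice of $A$ gives $2/\rho\le N/4$. Let $\mathcal E$ be the event that $|\hat\theta_\psi|\le u$ for at least $N/4$ members of $\mathcal I$. Lemma 8 shows that
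$$P(\mathcal E)\ge1/4\quad\text{when the }y_i-f_i^0\text{ are i.i.d. from }\Pi_{\eta+\eta'}. \tag{18}$$

For $d=2$, take $\eta=\eta'=\sqrt{A/n}$. The distribution in (18) is exactly that of the signal $f^0$ with noise $\Pi_{2\eta}\in\mathcal P_a$. So (16) gives the bound.

For $d=3$, take $\eta=(64A^2/n)^{1/3}$ and $\eta'=A/(n\eta)$. The Kullback–Leibler divergence of Poisson$(\eta+\eta')$ from Poisson$(\eta)$ is at most $\eta'^2/\eta$. Hence
$$KL\big(\Pi_{\eta+\eta'}^{\otimes n}\,\|\,\Pi_\eta^{\otimes n}\big)\le2n\eta'^2/\eta=1/32 .$$
By Pinsker's inequality, $\mathcal E$ has probability at least $1/8$ under the signal $f^0$ and the known noise $\Pi_\eta$. Again (16) gives the bound.

*The case $d=1$.* Take $\eta=A/n$ and noise $\Pi_\eta$. Let $\Omega$ be the noise set of a uniformly noise-free estimator. For $\psi\in\mathcal I$, let $D_\psi$ be the set of noise vectors that vanish on the supporting interval except at one good site $i$, where they equal $M\operatorname{sgn}\psi_i$. These events are independent, and each has probability at least $\rho=m\eta/(4S)$. Since $P(\Omega)\ge1/2$, fewer than $2/\rho\le N/4$ of them are disjoint from $\Omega$.

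For each remaining $\psi$, choose $z\in\Omega\cap D_\psi$. Any data vector $y$ can be written as the signal $y-z$ plus the noise $z$, so
$$|\hat\theta_\psi(y)|\le|\langle\psi,y\rangle-\langle\psi,z\rangle| .$$
The right side is at most $u$ whenever $\langle\psi,y\rangle=\theta^0$. Under $f^0$ this has probability tending to one, by (17). The risk is therefore at least of the order in (16). ∎

## 5. Discussion

**5.1. Optimal recovery and statistical estimation.** For deterministic noise in a box, soft thresholding is the best noise-free rule [8; 16, Lemma 5]. Theorem 3 shows that this optimality does not carry over to heavy-tailed random noise. When $2\le a<2+1/s$, insisting on one noise set for all signals costs a power of $n$, whatever the shape of that set. The event in Theorem 1 depends on the positions of the signal's spikes, which is why it escapes this bound.

**5.2. Other contrasts.** Theorem 1 does not require orthogonality. For example, it applies to the normalized slope contrasts of any finite collection of fixed-design linear models with an intercept, all of which may be misspecified. These are targets of post-selection inference, studied for Gaussian errors by Berk et al. (2013). The distribution-free test of Lei and Bickel (2021) assumes a correctly specified mean.

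**5.3. Related techniques.** Thresholds built from Bernstein's inequality and an estimated variance appear in Reynaud-Bouret and Rivoirard (2010). Clipping, and lower bounds based on rare atoms, are standard in estimating the common mean of a sample; see Bahadur and Savage (1956) and Devroye et al. (2016). In (1) every observation has its own mean, so an error can be cancelled. The ceilings of Section 2 and the matching constructions of Section 4.3 address this difficulty.

**5.4. Limitations.** The lower bounds concern the coefficientwise property (2). They need not apply if one only asks that certain norms of the estimate be no larger than those of $f$. They are also worst-case bounds over $\mathcal P_a$, and the least favorable distributions depend on $n$. The best rate for one fixed distribution, such as Student's $t$, may be faster and is not determined here. The numerical constants in (3) have not been tuned for practice.

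## 6. Appendix

**Proof of Theorem 4: upper bound.** We follow Section 4.2. Now $v(T)\le T^{2-a}\le T$. The right side of (13) is therefore at most $6/b\le6\sqrt{Sm_j}$ on level $j$. Since $\sum_j2^jm_j/n=J$, inequality (14) still holds.

By Lemma 4, outside a negligible event we have $y_{(r_0)}\le t=Cn^{1/(4a)}$ and $H_2\le CM_2$. On level $j$, write $m=m_j$, and let $T$ be the least grid point that is at least $\max\{8t,(m/L)^{1/a}\}$. Put
$$\tau_j=\sqrt m\,(L/m)^\gamma+M_2/\sqrt m .$$
Then $LT/\sqrt m\le C\tau_j$. Since $T^a\ge m/L$, we also have
$$L\,E\hat v(T)\le CLT^{2-a}\le C\tau_j^2,\qquad EW_\psi(T)\le C\sqrt m\,T^{1-a}\le C\tau_j .$$
Truncating each summand of $W_\psi(T)$ at $u_j$ and using independence gives
$$E\min(u_j^2,W_\psi(T)^2)\le(EW_\psi(T))^2+\sum_iE\min(u_j^2,\psi_i^2y_i^2).$$
As $|\theta_{jk}|\le u_j$, the normalized risk is at most a constant times
$$\frac{\log n}n+\frac1n\sum_j2^j\min(u_j^2,\tau_j^2)+\sum_j\min(2^{-2js},\Delta_j),$$
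where
$$\Delta_j=\sum_iE\min\{2^{-j(2s+1)},2^j(y_i/n)^2\}.$$
Summing geometric series bounds the middle term by the first two terms of (6).

For the last term let $a^*=(2s+1)/(s+1)$. If $a\le a^*$, then
$$\sum_j\min(2^{-j(2s+1)},2^jx^2)\le C\min(1,|x|^{a^*})\le C|x|^a,$$
so $\sum_j\Delta_j\le Cn^{1-a}$. If $a>a^*$, use $\min(x,z)\le x^{1-a/2}z^{a/2}$ to get
$$\Delta_j\le Cn^{1-a}2^{j(s+1)(a-a^*)}.$$
This bound increases geometrically and meets $2^{-2js}$ at $2^j\asymp n^{\gamma/(s+\gamma)}$. The last term is then at most $Cn^{-2s\gamma/(s+\gamma)}$. ∎

**Proof of Theorem 4: lower bounds.** We use the notation of Section 4.3.

*The second term.* It is dominated by the first unless $s<\gamma$. In that case the level used in (16), with $d=2$, has $2^j\asymp n^{(1+\gamma)/(2s+2)}$. Hence $m=o(\sqrt n)$, so (17) holds and the same proof applies.

*The first term.* Choose $2^j\asymp(n/\log n)^{\gamma/(s+\gamma)}$. Let $\ell=c_1\log n$, with $c_1$ so small that $e^{10S\ell}\le\sqrt N$. Put
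$$\eta=\ell/m,\qquad M=c\eta^{-1/a},\qquad\theta^0=8S\ell M\bar\omega,\qquad u=\theta^0-\frac{\ell M\omega}{4S}.$$
For small $c$ we have $\theta^0\le u_j$, so $f^0=\theta^0\sum_{\psi\in\mathcal I}\psi$ lies in the Hölder body. Let $f=f^0+\zeta$, where the $\zeta_i$ and the errors are all independent with distribution $\Pi_\eta$.

Let $\mathcal G$ consist of the $\psi\in\mathcal I$ on whose supporting interval the vector $y-f^0$ satisfies three conditions:

- its entries lie in $\{0,\pm M\}$;
- at most $8S\ell$ entries are nonzero;
- at least $\ell/(4S)$ good sites carry the value $-M\operatorname{sgn}\psi_i$.

We have $m\eta^2\to0$ and $\ell\to\infty$. The two counts have means at most $4S\ell$ and at least $(1-o(1))\ell/S$. So each $\psi$ belongs to $\mathcal G$ with probability tending to one.

For $\psi\in\mathcal G$, consider the event that $\zeta_i=y_i-f_i^0$ wherever $\psi_i(y_i-f_i^0)<0$, and that $\zeta_i=0$ elsewhere on the interval. It implies $0\le\theta_\psi\le u$. Given $y$, the prescribed value of $\zeta_i$ has probability at least $e^{-4\eta}/2$ where $y_i\ne f_i^0$, and at least $e^{-4\eta}$ elsewhere. The event therefore has conditional probability at least
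$$2^{-8S\ell}e^{-4S\ell}\ge N^{-1/2}.$$

By Lemma 8, with probability at least $1/4$, a quarter of the $\psi\in\mathcal I$ have $|\hat\theta_\psi|\le u$. The data have the same distribution as under the signal $f^0$ and the noise $\Pi_{2\eta}$. Hence
$$R_2\ge cN(\ell M\omega)^2/n\asymp(\ell/m)^{2\gamma}\asymp(\log n/n)^{2s\gamma/(s+\gamma)}.$$

*The third term, for $1\le a<2$.* Take $\psi=\psi_{00}$, so that $m=n$. Put $\eta=n^{-a}$, $M=cn$ and $f^0=M\bar\omega\psi$, which lies in the Hölder body for small $c$. For a good site $i$, let $y^i$ be obtained from $f^0$ by subtracting $M\operatorname{sgn}\psi_i$ from its $i$th entry.

The point mass at zero belongs to $\mathcal P_a$. Applying (2) with this noise and the signal $y^i$ gives $|\hat\theta_\psi(y^i)|\le M\bar\omega-M\omega$. Under the signal $f^0$ and the noise $\Pi_\eta$, the data equal one of the vectors $y^i$ with probability at least
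$$\frac n{2S}\,\eta e^{-2n\eta}\ge c\,n^{1-a}.$$
On that event the normalized loss is at least $M^2\omega^2/n$, a positive constant. Thus $R_2\ge c\,n^{1-a}$, which also proves the statement for $a=1$. ∎
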